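# Periodic Bandits in Polylogarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the periodic bandit problem of Oh, Meetoo Appavoo and Gilbert, a player with $K$ arms competes for $T$ steps against a family $F$ of partitions of time. Each partition has at most $P$ labels, and the competitor may choose one arm per label. Their Periodic EXP4 algorithm has nearly optimal regret $\tilde O(\sqrt{PKT})$, but it updates every partition on every step.

We determine how much of this work is necessary. Against an oblivious adversary, the best regret attainable in time $\tilde O(M)$ per step is
$$\tilde\Theta\Big(\min\Big\{T,\sqrt{KT\,(P+|F|/M)}\Big\}\Big).$$
Earlier techniques give the product of $P$ and $|F|/M$ in place of their sum. A second algorithm runs in polylogarithmic amortized time and needs only $\tilde O(P)$ bits of memory. For an unknown period of at most $P$, the running time therefore falls from $O(KP)$ to polylogarithmic, and the memory from $O(KP^2)$ to $\tilde O(P)$, while the regret remains $\tilde O(\sqrt{PKT})$. All three bounds are optimal up to logarithmic factors.

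## 1 Introduction

In the adversarial *multi-armed bandit* problem, a player repeatedly selects one of $K$ arms and sees only that arm's reward. Classical algorithms earn almost as much as the best single arm [2]. This says little when the best arm follows a routine, as the best wireless network does over a working day.

Oh, Meetoo Appavoo and Gilbert [15] therefore proposed competing with the best *periodic* choice of arms. If the period is known, one bandit algorithm per phase suffices, and only one of them runs on each step. If the period is unknown, EXP4 [2] still has nearly optimal regret, but it takes exponential time. The main obstacle is thus computational. Periodic EXP4 [15] brings the cost down to a polynomial by keeping one table per candidate period. With candidates $1,\dots,P$, it stores about $KP^2/2$ weights and visits $P$ tables on each step.

This remaining cost looks hard to avoid. A table needs essentially all of the data to be learned at the optimal rate. If each of $P$ tables is updated on a random $1/P$ fraction of the steps, the usual regret bound grows by a factor of $\sqrt P$.

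However, it is much cheaper to test a period than to learn its table. To see whether a weekly pattern is promising, we can watch a few time slots of the week and ignore the others. The difficulty is to make such tests work for adversarial rewards. The advantage of a period may be confined to a few phases, arrive in bursts, or vanish once it is noticed, and many periods may look promising together.

### 1.1 Contributions

Our main result is the trade-off between running time and periodic regret. For every family $F$ and every $M$, we obtain regret $\tilde O(\sqrt{KT(P+|F|/M)})$ in time $\tilde O(M)$ per step (Theorem 3), and we prove a matching lower bound (Theorem 6). In particular, the regret of Periodic EXP4 is attainable in time $\tilde O(1+|F|/P)$ per step, and for general families no faster.

Our second result concerns memory. With polylogarithmic amortized time and $\tilde O(P)$ bits, we obtain regret $\tilde O(\sqrt{KT(P_f+|F|)})$ against every $f\in F$ simultaneously, where $P_f$ is the number of labels of $f$ itself (Theorem 5). We also show that $\Omega(P)$ bits are necessary (Theorem 7).

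Both algorithms rest on one reduction. It is enough to capture a polylogarithmically small fraction of a policy's advantage over a given sequence of arms (Lemma 1).

Our guarantees have two limitations. They assume an oblivious adversary, whereas [15] allows an adaptive one. They also contain high powers of logarithms, so we make no claim about practical performance.

## 2 Related work

Periodic EXP4 takes time $O(K|F|)$ per step and memory $O(KP|F|)$ [15]. We know of no earlier algorithm that keeps its regret in time polynomially smaller than $|F|$. Unknown periods have also been studied with stochastic rewards [9]. Oracle-efficient methods such as [4] delegate the search over policies to an offline optimizer, whose cost they do not address.

The closest trade-off is Kale's, for bandits that may consult only $M$ experts per step [12]. His method splits the experts into groups and consults one group at a time. Applied to groups of $M$ partitions, it gives regret $\tilde O(\sqrt{KT\cdot P\cdot|F|/M})$. Corralling [1] also leads to a product. Our lower bound on time follows the information-theoretic method of [2, 12].

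Peng and Zhang [17] and Peng and Rubinstein [16] compete with a fixed expert in small memory under full information. Bandit versions are studied in [6, 7]. From [16, 17] we borrow the idea of asking what would have happened had the best expert been sampled at a given time. Peng and Rubinstein also show that polylogarithmic memory is insufficient against adaptive adversaries, even under full information.

Marinov and Zimmert [13] show that one cannot in general have the optimal regret against several nested policy classes at once. Zhang [18] achieves this for an unknown number of switches against an oblivious adversary. The *trials* in our first algorithm resemble his interval subroutines: they run at dyadic scales, start with almost no weight, and earn credit against a reference learner.

We also use implicit exploration [14], a weight floor in the spirit of [11], reweighting in the spirit of [10], and exponential congestion prices [3]. Our reduction is a form of online boosting [5, 8], in which the weak learners share the bandit feedback in geometric proportions.

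## 3 Periodic Bandit Problem

There are $K$ arms and $T$ steps, with $2\le K\le T$. The rewards $x_j(t)\in[0,1]$ are arbitrary and are fixed before play begins. On step $t$, the algorithm plays an arm $a(t)$ and observes only $x_{a(t)}(t)$.

### 3.1 Generalized Periodic Regret

Following [15], a *partition function* $f:[T]\to[P]$ gives each step a label. We write $P_f$ for the number of labels it uses, and assume $P\le T$. The family $F$ is an indexed list of $N=|F|$ partition functions. Define
$$R_f(T)=\max_{\theta:[P]\to[K]}\sum_{t=1}^T x_{\theta(f(t))}(t)-E\Big[\sum_{t=1}^T x_{a(t)}(t)\Big],\qquad R_F(T)=\max_{f\in F}R_f(T).$$
An unknown period corresponds to the family $f_\tau(t)=(t\bmod\tau)+1$ for $\tau\in[P]$.

Throughout, $L=\lceil\log_2(KTN)\rceil+10$, so $L\ge12$. The notation $\tilde O$ hides fixed powers of $L$.

### 3.2 Measuring Running Time

An algorithm reads $F$ through two queries: the label $f(t)$, and
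$$\mathrm{next}(f,t)=\min\{t'>t: f(t')=f(t)\},$$
which is $\infty$ if there is no such step. For periods, $\mathrm{next}(f_\tau,t)=t+\tau$. The query also takes constant time for the family in the experiments of [15], which cuts each day into $\tau$ equal segments.

Queries, random draws and arithmetic operations on reals, including exponentiation, have unit cost. Memory is counted in bits.

## 4 The Periodic Urn Algorithm

We first reduce regret minimization to a weaker task, and then solve that task quickly.

### 4.1 From Small Improvements to Small Regret

An *improver* is a bandit algorithm that receives a suggested arm $u(t)$ before choosing its own arm $v(t)$. For a policy $\pi:[T]\to[K]$, put
$$z_t=x_{\pi(t)}(t)-x_{u(t)}(t),\qquad Z=\sum_t z_t,\qquad \mathrm{Gain}=E\sum_t\big(x_{v(t)}(t)-x_{u(t)}(t)\big).$$
For $0<\gamma<1$ and $C\ge0$, we call it a *$(\gamma,C)$-improver for $\pi$* if $\mathrm{Gain}\ge\gamma Z-C$ for all fixed sequences of rewards and suggestions.

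The *chain* of an improver runs $H=\lceil(\ln T)/\gamma\rceil$ independent copies. Let $\phi_0,\dots,\phi_H$ be probabilities with $\phi_h\propto(1-\gamma)^{H-h}$. On step $t$, the chain does the following.

1. Set $u_0(t)=1$. For $h=1,\dots,H$, suggest $u_{h-1}(t)$ to copy $h$, and let $u_h(t)$ be its choice.
2. Draw $\omega_t\sim\phi$ independently, and play $u_{\omega_t}(t)$.
3. Report the observed reward to copy $\omega_t$, if $\omega_t\ge1$. Report reward $0$ to all other copies.

The early copies may be poor, but they are rarely played. The shares are chosen so that these two effects cancel.

**Lemma 1.** *The chain of a $(\gamma,C)$-improver for $\pi$ has expected regret at most $(H+1)(1+HC)$ against $\pi$.*

The proof is in Appendix A.2.

### 4.2 Periodic Urn and Its Running Time

Fix an integer $1\le M\le N$, and set
$$n=\max\{P,\lceil N/M\rceil\},\qquad \eta=\sqrt{n/(KT)},\qquad B=\sqrt{nKT},\qquad \bar M=9LM.$$
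We may assume $T\ge4Kn$, since otherwise the regret bound is trivial. Then $K\eta\le1/2$.

The algorithm keeps an *urn* with $2nM$ places. Initially, the first $N$ places hold the members of $F$ and the rest are empty. A *scale* is a power of two $d\le T$.

A *trial* with partition $f$ and scale $d$, launched on step $s$, is *awake* on step $s$ and on the next $3d-1$ steps with label $f(s)$. After that it is deleted. It has a *stake* $w_j$ on each arm $j$, initially $\eta^2$.

**Algorithm 1: Periodic Urn, step $t$.**

1. For each scale $d$, make $M$ independent *attempts*. With probability $1/d$, an attempt picks a uniformly random place in the urn. If the place holds a partition, it launches a trial with that partition and scale $d$.
2. If more than $\bar M$ trials are awake, *halt*: follow the suggestions from now on.
3. For $j\in[K]$, let $p_j$ be the total stake of the awake trials on $j$, divided by $2\bar M$. Let $p_0=1-\sum_{j\ge1}p_j$. Draw $\xi\sim p$. Play arm $\xi$ if $\xi\ne0$, and play $u(t)$ otherwise.
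4. Write $\lambda_j=1-x_j(t)$ and $\lambda_0=1-x_{u(t)}(t)$. For $j\in[K]$, define
$$\hat\lambda_0=\frac{\lambda_0\mathbf 1[\xi=0]}{p_0},\qquad\hat\lambda_j=\frac{\lambda_j\mathbf 1[\xi=j]}{p_j+\eta},\qquad y_j=\eta(\hat\lambda_0-\hat\lambda_j).$$
In every awake trial, replace each $w_j$ by $\max\{\eta^2,w_je^{y_j}\}$.
5. Each awake trial with $\sum_jw_j\ge1$ *wins*. Delete it and put its partition in the next empty place. As soon as there have been $nM$ wins since the last reset, *reset*: delete all trials and restore the initial urn.

In line 3, every trial has total stake below $1$, so $p_0\ge1/2$.

To implement the algorithm, keep the trials in a heap ordered by their next awake step, which one query provides. Store the stakes of a trial as a scalar times a vector. Keep that vector in a binary tree of partial sums, whose nodes are created when first modified.

If $\xi=0$, all stakes in a trial grow by the same factor, so only the scalar changes. Otherwise only the stake on $\xi$ changes. We sample $\xi$ by choosing a trial and descending its tree, and we compute only $p_\xi$. The first $N$ places of the urn are implicit. A step thus takes time $O(ML^2)$, with no preprocessing.

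### 4.3 Correctness of Periodic Urn

The analysis has two parts. First, stakes grow mainly through real gains over the suggestions, so each reset is backed by an expected gain of order $B/L$. Second, whenever a policy $\theta\circ f$ accumulates an advantage of $\tilde O(B)$, the number of copies of $f$ in the urn is likely to double. After $L$ doublings, a reset is forced. The algorithm never has to identify the best partition, because a reset is equally profitable whichever partitions cause it.

**Lemma 2.** *Periodic Urn is a $\big(1/(3600L^4),\,5B\big)$-improver for every policy $\theta\circ f$ with $f\in F$.*

The proof is in Appendix A.3. Lemma 1, with $H=O(L^5)$, now gives our main upper bound. For $M>N$, we run the algorithm with $M=N$.

**Theorem 3.** *For every family $F$ and integer $M\ge1$, the chain of Periodic Urn takes time $O(ML^7)$ per step and satisfies*
$$R_F(T)=O\Big(L^{10}\sqrt{KT\,(P+|F|/M)}\Big).$$

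## 5 The Periodic Market Algorithm

A trial may come to store a stake for every arm. To save memory, we replace trials by *gamblers*, each of which backs a single arm on a single label and pays for the time and space it occupies.

### 5.1 Periodic Market, Its Memory and Running Time

We aim for regret $\tilde O(\sqrt{KT(P_f+N)})$. We may therefore assume $KN\le T$, and consider only competitors with $KP_f\le T$. We round rewards down to multiples of $1/T$, which changes the regret by at most $1$.

For each power of two $n<2\min\{P,T/K\}$, set
$$B_n=\sqrt{KT(N+n)},\qquad W_n=B_n/n.$$
Then $\max\{2,n\}\le B_n\le2T$. There is a *market* $(n,k)$ for each *level* $k=0,\dots,\log_2n$. For $k\ge1$, its *list* holds the partitions of the last $n$ winners of market $(n,k-1)$, or of all its winners if there have been fewer.

A gambler belongs to one market and has a partition $f$, an arm and a balance. If it is born on step $s$, it is awake on the later steps with label $f(s)$.

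Let $D=L^3+1$. A *jitter* is obtained by clipping a standard normal variable to $[-L,L]$, multiplying by $L^2$, and rounding toward zero to a multiple of $1/T$. The *tickets* are a symbol $\bot$ and the triples $(n,k,r)$ with $0\le r\le3L$. Let $1/\beta=O(L^3)$ be their number.

The procedure **Charge**$(c)$ processes a set of gamblers from newest to oldest. If $r$ of them have survived so far, the next one owes the fee $2^{\lfloor r/c\rfloor}/T$. It pays and survives if this leaves its balance at least $D$. Otherwise it is deleted.

**Algorithm 2: Periodic Market, step $t$.**

1. In each market $(n,k)$ with $n\mid t$, apply Charge$(n)$ to all gamblers.
2. In each market, apply Charge$(1)$ to the awake gamblers. Rank the survivors $0,1,\dots$ from newest to oldest.
3. Draw a uniformly random ticket. If it names the market and rank of an awake gambler, play that gambler's arm and add the reward to its balance. Otherwise play $u(t)$. If the ticket is $\bot$, subtract the reward from the balance of every awake gambler.
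4. Add an independent jitter to the balance of every awake gambler.
5. In each market $(n,k)$, going from newest to oldest, every awake gambler with balance at least $W_n$ *wins* and is deleted.
6. Each market may create one gambler, with a uniformly random arm and balance $3D$.
   - If $k=0$, it does so with probability $\sqrt{KN/T}$, using a uniformly random member of $F$.
   - If $k\ge1$, then with probability $B_n/(6DT)$ it draws a uniform $i\in[n]$. It creates a gambler with the $i$-th partition in its list, if that entry exists.

Lines 3 and 4 together change a balance by at most $D$, so balances are never negative. When a fee is charged, the balance is at most $\max\{3D,W_n\}\le2^{2L}$. Since $T<2^L$, at most $3Lc$ gamblers survive Charge$(c)$.

Hence market $(n,k)$ holds $O(nL)$ gamblers. Balances are multiples of $1/T$, so each gambler takes $O(L)$ bits, and the total memory is $\tilde O(P)$.

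Line 1 takes time $\tilde O(n)$ once every $n$ steps. In line 2, we find the awake gamblers with a heap. At most $3L$ per market survive, and each of the others is deleted only once. The amortized time is therefore $\tilde O(1)$ per step.

Each random draw can be simulated in $\tilde O(1)$ time and bits, to within total variation distance $2^{-cL}$ for any constant $c$. For large enough $c$, this changes the regret by $O(1)$, so we analyze exact draws.

### 5.2 Correctness of Periodic Market

The levels play the role of the urn: a good partition obtains $2^k$ wins on level $k$. A gambler's fee is controlled by the fees that newer gamblers actually pay, so a good partition can only be crowded out when the market is profitable anyway.

No gambler affects a newer gambler in its own market. This allows a martingale argument that runs backward in time. The jitters let us compare the chances of gamblers born at different times, even though they hold different tickets.

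**Lemma 4.** *Let $f\in F$ satisfy $KP_f\le T$, and let $n$ be the least power of two with $n\ge P_f$. Periodic Market is a $\big(\beta/(4000D^2L^2),\,4DLB_n\big)$-improver for every policy $\theta\circ f$.*

The proof is in Appendix A.4. The first parameter does not depend on $f$, so one chain serves all partitions.

**Theorem 5.** *The chain of Periodic Market takes amortized time $\tilde O(1)$ per step and uses $\tilde O(P)$ bits. For every $f\in F$, it satisfies*
$$R_f(T)=O\Big(L^{28}\sqrt{KT\,(P_f+|F|)}\Big).$$

## 6 Lower Bounds

We now show that both upper bounds are tight up to logarithmic factors.

### 6.1 Lower Bound on Running Time

This bound counts only queries to $F$. It allows unlimited memory and computation, and the queries may concern past or future steps.

**Theorem 6.** *Let $P\ge2$ and $N,M\ge1$. For every algorithm that makes at most $MT$ queries in total, there are a family of $N$ partition functions with at most $P$ labels and a fixed reward sequence for which*
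$$R_F(T)=\Omega\Big(\min\Big\{T,\sqrt{KT(P+N/M)}\Big\}\Big).$$

The proof is in Appendix A.5.

### 6.2 Lower Bound on Memory

**Theorem 7.** *Suppose $F$ contains the partition of period $P$. For every algorithm that keeps at most $P/8$ bits between steps, there is a fixed reward sequence with $R_F(T)\ge T/8$.*

The proof is in Appendix A.6.

### 6.3 Analysis of Bounds

Theorems 3 and 6 match for every $M$. Extra computation reduces the worst-case regret until $M$ reaches about $|F|/P$, and gives no polynomial benefit after that. For an unknown period we have $|F|=P$, so this point is reached immediately.

**Corollary 8.** *For the periods $1,\dots,P$, one algorithm has regret $\tilde O(\sqrt{PKT})$, amortized time $\tilde O(1)$ per step, and $\tilde O(P)$ bits of memory.*

The table compares the bounds for this family, omitting logarithmic factors and taking $T$ much larger than $PK$.

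| Method | Regret | Time per step | Memory |
|---|---|---|---|
| Periodic EXP4 [15] | $\sqrt{PKT}$ | $KP$ | $KP^2$ |
| One period per step, as in [12] | $P\sqrt{KT}$ | $1$ | $KP^2$ |
| Corollary 8 | $\sqrt{PKT}$ | $1$ | $P$ |
| Lower bounds with a known period | $\sqrt{PKT}$ | $1$ | $P$ |

Theorem 5 also has a purely statistical consequence. If $F$ has polylogarithmically many members, such as the periods $1,2,4,8,\dots$, then the regret against each $f$ is $\tilde O(\sqrt{P_fKT})$. Adding a few very fine partitions therefore costs only logarithmic factors against the coarse ones.

## 7 Conclusion

We have determined the trade-off between time and regret for periodic bandits with oblivious rewards, up to logarithmic factors. When the period is only known to be at most $P$, the regret, time and memory are essentially those needed for the known period $P$.

Two questions remain. The first is the trade-off against adaptive adversaries, which matters when many devices react to each other. The second is whether regret $\tilde O(\sqrt{\tau KT})$ is possible against all periods $\tau$ at once with adversarial rewards.

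## References

1. A. Agarwal, H. Luo, B. Neyshabur, R. E. Schapire. Corralling a band of bandit algorithms. COLT 2017.
2. P. Auer, N. Cesa-Bianchi, Y. Freund, R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1), 2002.
3. B. Awerbuch, Y. Azar, S. Plotkin. Throughput-competitive on-line routing. FOCS 1993.
4. K. Banihashem, M. Hajiaghayi. Near-optimal regret for oracle-efficient adversarial contextual bandits. arXiv:2611.17109.
5. A. Beygelzimer, E. Hazan, S. Kale, H. Luo. Online gradient boosting. NeurIPS 2015.
6. V. Braverman, S. Garg, C. Wang, D. P. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533.
7. N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803.
8. N. Brukhim, E. Hazan. Online boosting with bandit feedback. arXiv:2007.11975.
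9. N. Chen, C. Wang, L. Wang. Learning and optimization with seasonal patterns. arXiv:2005.08088.
10. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2), 1995.
11. M. Herbster, M. K. Warmuth. Tracking the best expert. *Machine Learning* 32(2), 1998.
12. S. Kale. Multiarmed bandits with limited expert advice. COLT 2014.
13. T. V. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS 2021.
14. G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS 2015.
15. S. Oh, A. Meetoo Appavoo, S. Gilbert. Periodic bandits and wireless network selection. arXiv:1904.12355.
16. B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS 2023.
17. B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.
18. M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.

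## A Appendix: Proofs

### A.1 Two Elementary Tools

**Counting.** Let $X_1,X_2,\dots$ be finitely many indicators adapted to a filtration. Let $q_i$ be the conditional probability that $X_i=1$ given the past. Conditioning one step at a time gives
$$E\exp\Big(\sum X_i-2\sum q_i\Big)\le1,\qquad E\exp\Big(\tfrac12\sum q_i-\sum X_i\Big)\le1.\tag{1}$$
By Markov's inequality, for every $b\ge1$,
$$\Pr\Big[\sum q_i\ge4Lb\ \text{ and }\ \sum X_i<b\Big]\le e^{b-2Lb}\le e^{-L}.\tag{2}$$

**Cutting.** Suppose each step has a value at most $1$, and the values sum to $A$. Fix $G\ge1$. A *stretch* is an interval whose values sum to at least $G$. A *block* consists of $L$ consecutive stretches.

Cut $[T]$ whenever the sum since the last cut reaches $G$. Each resulting stretch has sum below $2G$, and the remainder has sum below $G$. There are thus more than $A/(2G)-1$ stretches, and at least
$$A/(2GL)-1\tag{3}$$
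disjoint blocks. This also holds when $A$ is negative.

### A.2 Regret of the Chain (Lemma 1)

Let $\rho_h=E\sum_t\big(x_{\pi(t)}(t)-x_{u_h(t)}(t)\big)$. Condition on the whole sequence $\omega$ and on the internal randomness of copies $1,\dots,h-1$. Copy $h$ then faces the fixed suggestions $u_{h-1}$ and the fixed rewards $\mathbf 1[\omega_t=h]\,x_j(t)$. It receives correct bandit feedback for these rewards, so its guarantee applies.

Now remove the conditioning. Since $\omega_t$ is independent of $u_0(t),\dots,u_H(t)$, we obtain
$$\phi_h(\rho_{h-1}-\rho_h)\ge\gamma\phi_h\rho_{h-1}-C.$$
As $(1-\gamma)\phi_h=\phi_{h-1}$, this reads $\phi_h\rho_h\le\phi_{h-1}\rho_{h-1}+C$. Also, $\phi_0\rho_0\le(1-\gamma)^HT\le1$. The regret of the chain is therefore $\sum_h\phi_h\rho_h\le(H+1)(1+HC)$. ∎

### A.3 Correctness of Periodic Urn (Lemma 2)

Fix the rewards, the suggestions and $\pi=\theta\circ f^*$. Note that $B=n/\eta=K\eta T$.

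**Step 1: halting is unlikely.** Fix $s\le t$. Count the trials that are launched between step $s$ and the next reset and are scheduled to be awake on step $t$.

During this period the urn only grows. Let $b_f$ be the final number of copies of $f$, so that $\sum_fb_f\le2nM$. For each $f$ and $d$, at most $3d$ steps can launch a counted trial. On every run, the conditional probabilities of these launches therefore sum to at most
$$\sum_d\sum_f3d\cdot M\cdot\frac{b_f}{2nMd}\le3LM.$$
By (1), the count exceeds $\bar M=9LM$ with probability at most $e^{-3L}$. A union bound over $s$ and $t$ shows that the algorithm halts with probability at most $e^{-L}$.

**Step 2: wins are backed by gains.** On a step before halting, condition on everything preceding the draw of $\xi$. We have $|y_j|\le1$, and
$$Ey_j\le\eta(\lambda_0-\lambda_j)+\frac{\eta^2}{p_j+\eta},\qquad Ey_j^2\le2\eta^2+\frac{\eta^2}{p_j+\eta}.$$
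The awake stake on arm $j$ is $2\bar Mp_j$, and the expected gain on this step is $g_t=\sum_{j\ge1}p_j(\lambda_0-\lambda_j)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, multiplying the stakes raises their expected total by at most
$$2\bar M\eta\,(g_t+\eta+2K\eta).$$
Launches and floors add at most $2\bar MK\eta^2$ more. The total stake starts at zero, is never negative, and falls by at least $1$ with each win. After halting there are no wins and no gains. Summing over the steps gives
$$E[\text{wins}]\le2\bar M\eta\,(\mathrm{Gain}+4B).\tag{4}$$

**Step 3: a trial that sees enough advantage wins.** Put $\tilde z_t=z_t-\eta$. A *climb* is a run of consecutive occurrences of one label of $f^*$ on which $\sum\tilde z_t\ge4L/\eta$.

Let $j=\pi(t)$, and condition as in Step 2. The inequality $e^{a/(1+a)}\le1+a$, with $a=\eta\lambda_j/p_j$, gives $Ee^{\eta\hat\lambda_j}\le1+\eta\lambda_j$. This bound is trivial if $p_j=0$. Since $p_0\ge1/2$, we also have $Ee^{-\eta\hat\lambda_0}\le1-\eta\lambda_0+\eta^2$. At most one of the two estimates is nonzero, so
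$$Ee^{-y_j}=Ee^{\eta\hat\lambda_j}+Ee^{-\eta\hat\lambda_0}-1\le1-\eta\tilde z_t\le e^{-\eta\tilde z_t}.$$

Along a fixed climb, $\exp\sum(\eta\tilde z_t-y_j)$, stopped at halting, is thus a supermartingale. The probability that the climb is completed with $\sum y_j<L$ is at most $e^{-3L}$. There are at most $T^2$ climbs. So with probability at least $1-e^{-L}$, every climb completed before halting has $\sum y_j\ge L$. Call this event $\mathcal E$.

Stakes are always at least $\eta^2$, and $\eta^2e^L\ge1$. On $\mathcal E$, a trial scheduled to be awake throughout a climb therefore wins by the end of that climb, unless a halt or reset intervenes.

**Step 4: doubling.** Let $I$ be a stretch for the values $\tilde z_t$, with $G=50L^2B$. For each label of $f^*$, number its occurrences in $I$ as $1,2,\dots$. Cut these occurrences greedily into climbs. Each climb, and each remainder, has sum below $5L/\eta$. Over all labels, this gives at least $G\eta/(5L)-P=10Ln-P$ climbs.

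Assign to each climb the scale $d$ for which its length lies in $[d,2d)$. Discard the climb if it starts at an occurrence $a<d$. The next climb then starts after occurrence $2a$, so at most $L$ climbs are discarded per label. At least $8Ln$ climbs remain.

The *window* of a remaining climb consists of occurrences $a-d+1,\dots,a$. Windows of the same scale are disjoint. A trial with partition $f^*$ and scale $d$ that is launched in the window is scheduled to be awake throughout the climb.

Condition on the history before $I$, and mark the $b\ge1$ places that then hold $f^*$. We regard the random draws of all attempts as being made even after halting. Each window has $dM$ attempts at its own scale, and each of them picks a marked place with probability $b/(2nMd)$. The expected number of these hits is at least $8Ln\cdot b/(2n)=4Lb$.

By (2), there are at least $b$ hits with probability at least $1-e^{-L}$. In that case, if $\mathcal E$ holds and there is no halt and no reset in $I$, the number of copies of $f^*$ at least doubles during $I$.

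**Step 5: counting resets.** The urn has $2nM\le6TN<2^L$ places, so $L$ successive doublings are impossible. Each block therefore contains a reset with probability at least $1-(L+2)e^{-L}\ge1/2$. Every reset accounts for $nM$ wins. By (3) and (4),
$$\mathrm{Gain}\ge\frac{B}{36L}\Big(\frac{Z-\eta T}{100L^3B}-1\Big)-4B\ge\frac{Z}{3600L^4}-5B.\qquad∎$$

### A.4 Correctness of Periodic Market (Lemma 4)

**Revenue is backed by gains.** Define the *revenue* as the sum of all fees paid, plus $W_n$ for each win in a market $(n,k)$. Balances are nonnegative. The revenue is therefore at most the sum of the initial balances and all changes made in lines 3 and 4.

Jitters have mean zero. In line 3, an awake gambler with arm $j$ receives $\beta(x_j(t)-x_{u(t)}(t))$ in expectation. The sum of these amounts is exactly the improver's expected gain on that step.

The expected initial balances on level $0$ total at most $3DL\sqrt{KNT}$. In a market $(n,k)$ with $k\ge1$, they total at most
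$$3D\cdot T\cdot\frac{B_n}{6DT}\cdot\frac{E[\text{wins in }(n,k-1)]}{n}=\frac{W_n}{2}\,E[\text{wins in }(n,k-1)].$$
Consequently,
$$\mathrm{Gain}\ge\tfrac12E[\text{revenue}]-3DL\sqrt{KNT}.\tag{5}$$

To bound the revenue from below, we need a version of the classical ballot argument that tolerates noise.

**Lemma 9.** *Let $m\le T$, $W>0$ and $d_1,\dots,d_m\le1$. Let $g_1,g_2,\dots$ be independent standard normal variables. For $0\le i<m$, define*
$$S_l=\sum_{h=1}^l(d_{i+h}+L^2g_h)-\sqrt{6Ll}.$$
*Let $q_i$ be the probability that $S_{m-i}\ge W$, and that $S_l\ge0$ and $|g_l|\le L$ for all $1\le l\le m-i$. Then*
$$\sum_{i=0}^{m-1}q_i\ge\frac{d_1+\dots+d_m-W}{10D}-\frac mT.$$

*Proof.* Let $A_i\subseteq\mathbb R^{m-i}$ be the set of vectors satisfying the conditions on the $S_l$ when the terms $\sqrt{6Ll}$ are omitted. Consider the single walk $V_i=\sum_{h\le i}(d_h+L^2g_h)$, and put
$$U_i=\min\{V_i,\dots,V_m,V_m-W\}.$$
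This sequence is nondecreasing, with $U_0\le0$ and $U_m=V_m-W$. If $U_{i+1}>U_i$, then $U_i=V_i$. In that case $(g_{i+1},\dots,g_m)\in A_i$, and $U_{i+1}-U_i\le V_{i+1}-V_i$.

On the event that $|g_h|\le L$ for all $h\le m$, each increase is at most $D$. At least $(V_m-W)/D$ indices $i$ then satisfy $(g_{i+1},\dots,g_m)\in A_i$. This event has probability at least $1/2$, and each $g_h$ has conditional mean zero on it. Hence
$$\sum_i\Pr[A_i]\ge\frac{d_1+\dots+d_m-W}{2D},$$
the inequality being trivial if the right side is negative.

Next, let $\delta_l=\sqrt{6L}\,(\sqrt l-\sqrt{l-1})/L^2$ for $l\le m-i$. Then $\|\delta\|^2\le6L(1+\ln T)/L^4\le6/L^2$. The conditions on the $S_l$ say that $g-\delta\in A_i$. By the formula for the normal density,
$$\Pr[g-\delta\in A_i]=E\big[\mathbf 1_{A_i}(g)\,e^{-\langle\delta,g\rangle-\|\delta\|^2/2}\big]\ge\tfrac15\Pr[A_i]-\Pr[\langle\delta,g\rangle>1].$$
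The last probability is at most $e^{-L^2/12}\le e^{-L}$. Requiring $|g_l|\le L$ for all $l$ loses at most $2Te^{-L^2/2}$ more. Thus $q_i\ge\frac15\Pr[A_i]-1/T$, and summing proves the lemma. ∎

Now fix the rewards, the suggestions and $\pi=\theta\circ f^*$. Let $n$ be the least power of two with $n\ge P_{f^*}$. Define stretches for the values $z_t$, with $G=500D^2LB_n/\beta$.

**Lemma 10.** *Fix a stretch $I$ and a market $(n,k)$. With probability at least $1-2e^{-L}$, at least one of the following holds:*

- *(a) $k\ge1$, and in line 6 of some step of $I$, the market's list has fewer than $2^{k-1}$ copies of $f^*$;*
- *(b) the market collects at least $B_n$ in fees during $I$;*
- *(c) at least $2^k$ of its gamblers with partition $f^*$ win during $I$.*

*Proof.* For each step $s$, let $\chi_s$ denote this market's random choices in line 6. Let $g^s$ be the sequence of normal variables reserved for the jitters of a gambler born in this market on step $s$. Let $\mathcal G_s$ be the $\sigma$-field generated by:

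- all the tickets;
- all the randomness of the markets $(n,k')$ with $k'<k$;
- the pairs $(\chi_{s'},g^{s'})$ with $s'>s$.

Fees and ranks depend only on newer gamblers. Hence $\mathcal G_s$ determines the market's list at all times, and the entire life of each of its gamblers born after step $s$.

**Hypothetical gamblers.** For $s\in I$, imagine a gambler born on step $s$ with partition $f^*$, arm $\pi(s)$ and normal variables $g^s$. Let $r_1(s,t)$ and $r_2(s,t)$ count the gamblers born after $s$ that survive the charges in lines 1 and 2 of step $t$, respectively.

Whenever these charges apply to the hypothetical gambler, its fees are $2^{\lfloor r_1(s,t)/n\rfloor}/T$ and $2^{r_2(s,t)}/T$. On its awake steps, line 3 gives it
$$Y(s,t)=x_{\pi(t)}(t)\,\mathbf 1[\text{ticket}=(n,k,r_2(s,t))]-x_{u(t)}(t)\,\mathbf 1[\text{ticket}=\bot].$$
These quantities are $\mathcal G_s$-measurable. We define them whether or not the gambler is still present.

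Let $p_s$ be the conditional probability, given $\mathcal G_s$, that this gambler wins during $I$. Since $g^s$ is independent of $\mathcal G_s$, we obtain $p_s$ by freezing the fees and the $Y(s,t)$ at their realized values and integrating over a fresh normal sequence.

**Bounds common to all birth times.** The rank $r_2(s,t)\le3L$ is determined before the ticket of step $t$ is drawn. In forward time, $Y(s,t)\in[-1,1]$ therefore has conditional mean $\beta z_t$. Apply the Azuma–Hoeffding inequality and a union bound over $s$ and $l$. With probability at least $1-e^{-L}$, for every $s$ and $l$, the sums over the first $l$ awake steps satisfy
$$\sum Y(s,t)\ge\beta\sum z_t-\sqrt{6Ll}.\tag{6}$$

Let $\mathrm{fee}_1(t)$ and $\mathrm{fee}_2(t)$ be the totals actually collected by this market in lines 1 and 2. If $r_2(s,t)\ge1$, some real gambler paid half of the hypothetical fee in line 2. If $r_1(s,t)\ge n$, then $n$ real gamblers each paid half of the hypothetical fee in line 1. So for every birth time with label $\ell$, the fees on step $t$ are at most
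$$\psi_\ell(t)=\mathbf 1[n\mid t]\Big(\frac1T+\frac{2\,\mathrm{fee}_1(t)}n\Big)+\mathbf 1[f^*(t)=\ell]\Big(\frac1T+2\,\mathrm{fee}_2(t)\Big).$$
The partition $f^*$ has at most $n$ labels. If (b) fails, it follows that $\sum_\ell\sum_{t\in I}\psi_\ell(t)\le2+2B_n$.

**Many birth times are promising.** Fix an outcome on which (6) holds and (b) fails. For a label $\ell$ with occurrences $t_0<\dots<t_m$ in $I$, set
$$d_i=\beta z_{t_i}-\sum_{t_{i-1}<t\le t_i}\psi_\ell(t).$$
These are now fixed numbers. Apply Lemma 9 to them, with $W=W_n$ and the fresh normal sequence.

On the event defining $q_i$, no jitter of the hypothetical gambler born on step $t_i$ is clipped during $I$, and rounding costs it at most $1$ in total. Unless it has already won, its balance after its $l$-th awake step is at least $3D-1+S_l$. Just before line 3 of that step, its balance is therefore at least $2D-1\ge D$. It can thus afford every fee, and it wins by step $t_m$. This shows that $p_{t_i}\ge q_i$.

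Now sum over the labels. Omitting their first occurrences loses at most $n\le B_n$, and $nW_n=B_n$. Hence
$$\sum_{s\in I}p_s\ge\frac{\beta G-n-(2+2B_n)-B_n}{10D}-1\ge\frac{\beta G-5B_n}{10D}-1\ge48DLB_n.\tag{7}$$

**Many real gamblers win.** Let $\alpha_s$ be the conditional probability, given $\mathcal G_s$, that $\chi_s$ creates a gambler with partition $f^*$ and arm $\pi(s)$. If $k=0$, then $\alpha_s\ge1/\sqrt{KNT}\ge1/B_n$. If $k\ge1$ and (a) fails, then $\alpha_s\ge\frac{B_n}{6DT}\cdot\frac{2^{k-1}}{nK}$. Since $B_n^2\ge nKT$, both cases give
$$\alpha_s\ge\frac{2^k}{12DB_n}.\tag{8}$$

Let $X_s$ indicate that this gambler is created and wins during $I$. It is $\mathcal G_{s-1}$-measurable. By the independence of $\chi_s$ and $g^s$, we have $E[X_s\mid\mathcal G_s]=\alpha_sp_s$. The fields $\mathcal G_s$ increase as $s$ decreases, so (2) applies in reverse time with $b=2^k$.

If (6) holds and both (a) and (b) fail, then (7) and (8) give $\sum_s\alpha_sp_s\ge4L\,2^k$. Therefore (a), (b) and (c) all fail with probability at most $2e^{-L}$. ∎

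**Completing the proof of Lemma 4.** Take a block with stretches $I_0,\dots,I_{L-1}$. Apply Lemma 10 to $I_k$ and market $(n,k)$ for each $k\le\log_2n$. All these conclusions hold with probability at least $1-2Le^{-L}\ge1/2$. We claim that the revenue during the block is then at least $B_n$.

Suppose not. Then (b) never holds, and each market $(n,k)$ has fewer than $n$ wins during the block. No entry added to one of their lists during the block is therefore displaced during the block. It follows that (c) on level $k$ rules out (a) on level $k+1$. By induction, (c) holds on every level. On level $\log_2n$ this gives $n$ wins, a contradiction.

By (3) and (5),
$$\mathrm{Gain}\ge\frac{B_n}4\Big(\frac Z{2GL}-1\Big)-3DLB_n\ge\frac{\beta Z}{4000D^2L^2}-4DLB_n.\qquad∎$$

### A.5 Lower Bound on Running Time (Theorem 6)

We use Theorem 2 of [15], whose proof constructs an oblivious adversary. It states that if every label of $f$ has at least $K/(4\ln\frac43)$ steps, then every algorithm can be forced to have regret at least $\sum_\ell\sqrt{cK|f^{-1}(\ell)|}$, for an absolute constant $c>0$.

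Taking $\min\{P,\lfloor T/K\rfloor\}$ labels of nearly equal size gives $\Omega(\min\{T,\sqrt{PKT}\})$. It remains to prove $\Omega(\min\{T,\sqrt{KTN/M}\})$ when $N\ge64M$.

Let $m=\lfloor T/2\rfloor$. For each of the $N$ partitions $f$ and each $i\le m$, draw an independent uniform sign $b_{f,i}$. Give step $2i$ the label $b_{f,i}$, and step $2i-1$ the opposite label. If $T$ is odd, give the last step label $+1$. Any query can be answered by revealing at most two signs, so we may assume that the algorithm reads at most $2MT$ signs directly.

Rewards on odd steps are $0$. Under the null law, all rewards on even steps are independent fair bits. The law indexed by $(f,j)$ differs in one respect: given the signs, $x_j(2i)$ has mean $\frac12+\Delta b_{f,i}$, where $\Delta\le1/4$.

Let $V_{f,j}\le m$ count the indices $i$ for which the algorithm plays $j$ on step $2i$ and reads $b_{f,i}$ at some time. Each sign that is read contributes to only one count, so $\sum_{f,j}V_{f,j}\le2MT$. Fix a pair $(f,j)$ whose count has null expectation at most
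$$\nu=\frac{2MT}{NK}\le\frac m8.$$

Reveal the signs and the rewards of even steps in the order in which the algorithm sees them. Under both laws, each new variable is conditionally fair, with one exception. Under $(f,j)$, the second revealed member of a pair $(b_{f,i},x_j(2i))$ has bias $\pm\Delta$.

By the chain rule, the relative entropy of the null transcript with respect to the $(f,j)$ transcript is at most $-\frac\nu2\ln(1-4\Delta^2)\le4\Delta^2\nu$. Choose $\Delta=\min\{1/4,(128\nu)^{-1/2}\}$. Pinsker's inequality gives
$$E_{f,j}V_{f,j}\le\nu+m\sqrt{2\Delta^2\nu}\le m/4.$$

Playing $j$ on step $2i$ before reading $b_{f,i}$ has conditional mean reward $1/2$. The algorithm's expected reward is therefore at most $m/2+\Delta m/4$. The policy that plays $j$ on label $+1$ of $f$, and another arm on label $-1$, has expected reward $m/2+\Delta m/2$.

The expected regret is thus at least $\Delta m/4=\Omega(\min\{T,\sqrt{KTN/M}\})$. Some fixed family and reward sequence attain at least this average. ∎

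### A.6 Lower Bound on Memory (Theorem 7)

Draw $\theta\in\{1,2\}^P$ uniformly. On the $\ell$-th step of each cycle of length $P$, give reward $1$ to arm $\theta_\ell$ and reward $0$ to all other arms. The best periodic policy earns $T$.

Let $S$ be the memory state at the start of a complete cycle. The arm played on its $\ell$-th step is a function of $S$, of $\theta_1,\dots,\theta_{\ell-1}$, and of fresh randomness. Put $I_\ell=I(\theta_\ell;S\mid\theta_1,\dots,\theta_{\ell-1})$. By Pinsker's inequality, the arm is correct with probability at most $\frac12+\sqrt{I_\ell/2}$.

By the chain rule, $\sum_\ell I_\ell=I(\theta;S)\le(P/8)\ln2$. The Cauchy–Schwarz inequality then bounds the expected reward in the cycle by $3P/4$. The expected regret is at least $\lfloor T/P\rfloor P/4\ge T/8$, and some fixed $\theta$ attains at least this value. ∎
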